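\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.8in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Pp}{P_{\perp}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Od}{O}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
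\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\pol}{polar}

\begin{document}
\title{\bf From Benign Landscapes to Rapid Mixing:\\ A Sharp Temperature Threshold for Low-rank Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The low-rank (Burer-Monteiro) formulation of orthogonal group synchronization has no spurious local minima when its certificate matrix is well conditioned. We ask whether the same deterministic hypothesis prevents the noisy gradient flow, that is, Langevin dynamics on $\St(p,d)^{\otimes n}$, from being trapped. The answer depends on the temperature, and we locate the threshold up to a constant factor. Measure the inverse temperature $\beta$ in the units set by the spectral gap of the certificate. If $\beta\geq C\sqrt n$, every well-conditioned instance relaxes at a rate of at least $c\beta$ modulo global rotations, uniformly in $n$. For $d=1$ this holds whenever the condition number is below $p$, and that bound cannot be raised. If $C\leq\beta\leq c\sqrt n$, there are instances with condition number arbitrarily close to one whose relaxation time exceeds $\exp(cn/\beta)$. Their landscapes are benign, and the barrier is created by the noise. The positive result follows from an instance-dependent theorem, which lowers the requirement to $\beta\geq C\log^3n$ for the noisy Kuramoto model and its non-Abelian versions on well-conditioned graphs.
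\end{abstract}

\section{Preliminaries}

In orthogonal group synchronization one observes
\[
A_{ij}=O_iO_j^\top+\text{noise},\qquad 1\leq i,j\leq n,
\]
and estimates $O_1,\dots,O_n\in\Od(d)$. Let $A\in\RR^{nd\times nd}$ be the symmetric matrix with blocks $A_{ij}$. The least squares estimator $Z\in\Od(d)^{\otimes n}\subseteq\RR^{nd\times d}$ maximizes $\lag A,ZZ^\top\rag$.

\paragraph{Semidefinite relaxation:}
The standard relaxation maximizes $\lag A,X\rag$ over $X\succeq0$ with $X_{ii}=I_d$. Its unique solution is $ZZ^\top$ if there is a \emph{certificate}: a matrix $L$ that agrees with $-A$ off the diagonal blocks and satisfies
\[
L\succeq0,\qquad LZ=0,\qquad\lambda_{d+1}(L)>0 .
\]
The ratio $\lambda_{\max}(L)/\lambda_{d+1}(L)$ is the condition number of the instance.

\paragraph{Burer-Monteiro factorization:}
The low-rank approach~\cite{BM03} minimizes
\begin{equation}\label{def:f}
f(S)=\tfrac12\lag L,SS^\top\rag=-\tfrac12\lag A,SS^\top\rag+\text{const}
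\end{equation}
over $S\in\St(p,d)^{\otimes n}$, where $\St(p,d)=\{S_i\in\RR^{d\times p}:S_iS_i^\top=I_d\}$. The landscape is \emph{benign} if all second-order critical points are global minimizers. Ling~\cite{L25} discovered that a bound on the condition number is enough for this. For $d=1$, Rakoto Endor and Waldspurger~\cite{EW24} showed that the sharp bound is $p$; see also McRae~\cite{M25}. For $d\geq2$, Ling~\cite{L26} obtained improved bounds, the simplest of which is
\begin{equation}\label{def:alphaM}
\alpha_M(p,d)=\max_{0\leq\tau\leq1}\ \frac{2(d-1)\tau^2+p-d}{2d-4(d-1)\tau(1-\tau)}.
\end{equation}

\paragraph{Langevin dynamics:}
Landscape theorems are meant to explain why local dynamics is not trapped. Physical oscillators and sampling algorithms are noisy, and the basic model for both is
\begin{equation}\label{def:langevin}
\mathrm{d}S_t=-\beta\nabla f(S_t)\diff t+\sqrt2\diff B_t,
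\end{equation}
where $\nabla$ is the Riemannian gradient and $B_t$ is Brownian motion on $\St(p,d)^{\otimes n}$. For $(p,d)=(2,1)$ this is the noisy Kuramoto model on a signed network. Its stationary law is the Gibbs measure $\mu\propto e^{-\beta f}$. The results of~\cite{L25,EW24,L26} concern $\beta=\infty$, and they raise the following question:
\[
\text{\em At which temperatures does a well-conditioned certificate force rapid mixing?}
\]

\paragraph{Analysis of mixing:}
At high temperature the landscape is irrelevant. For $d=1$, Bauerschmidt and Bodineau~\cite{BB19} prove a uniform log-Sobolev inequality when $\beta\lambda_{\max}(L)<p$. At low temperature, Menz and Schlichting~\cite{MS14} relate the spectral gap to the landscape as $\beta\to\infty$ in fixed dimension. The closest earlier work is by Li and Erdogdu~\cite{LE23}. They treat the Burer-Monteiro problem on products of spheres under a strict saddle assumption, with $\beta$ polynomially large in the dimension and the landscape constants. Capel et al.~\cite{C26} consider more general manifolds. In Euclidean space, Chen and Sridharan~\cite{CS25} derive a Poincar\'e inequality from the convergence of gradient flow once $\beta$ is of the order of the dimension. Much more is known for special models, such as the complete graph~\cite{BMe20} and a spiked matrix on a single sphere~\cite{GGY26}.

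The dimension is a natural limit for arguments based on critical points. Near a minimizer, thermal fluctuations have size $\sqrt{n/\beta}$. When $\beta\ll n$, the process spends almost no time within a bounded distance of the minimizers, and a neighborhood on which the Hessian is nearly constant carries almost no mass.

Our contribution is to determine, up to a constant factor, the temperature below which the condition number controls mixing. The threshold is $\beta\lambda_{d+1}(L)\asymp\sqrt n$, far below the dimension. For larger $\beta$ we prove a dimension-free spectral gap modulo rotations, for every $p\geq d+1$ and with no statistical assumption. For smaller $\beta$ we construct nearly perfectly conditioned instances with an exponentially small gap. We also show that the threshold for a given instance is controlled by its conditioning in $\ell^s$ norms.

Several ideas in the proof come from elsewhere. Studying distributions with small Fisher information follows~\cite{LMRRW24}. The use of the Bochner formula for vector fields follows Helffer and Sj\"ostrand~\cite{HS94}. Subtracting the response to the noise is analogous to a device of Da Prato and Debussche~\cite{DD03}. The counterexample is an instance of order by disorder~\cite{VBCC80}, built from the twisted states of~\cite{EW24,L26}.

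\section{Main results}

We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\sym X=(X+X^\top)/2$. If $V$ consists of $n$ blocks $V_i$, stacked or placed on the diagonal, then $\|V\|_s=(\sum_i|V_i|^s)^{1/s}$. For stacked blocks, $M(V)=n^{-1}\sum_iV_i$ is their mean. The polar factor of a full-rank $d\times p$ matrix is $\pol(\cdot)$.

Throughout, $p\geq d+1$ and $n\geq2$. The isometry $S_i\mapsto Z_i^\top S_i$ lets us assume that $Z_i=I_d$ for all $i$. Put $\Pp=I-ZZ^\top/n$ and $\delta(S)=|\Pp S|$. Only the product $\beta L$ enters~\eqref{def:langevin}, so we normalize the certificate by
\begin{equation}\label{eq:cond}
\Pp\preceq L\preceq\kappa\Pp .
\end{equation}
Let $\Pi=\Pi_S$ be the orthogonal projection onto the tangent space at $S$. Let $\Lambda(S)$ be block diagonal with blocks $\sym((LS)_iS_i^\top)$. The Riemannian gradient and Hessian are
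\[
\nabla f(S)=\Pi(LS)=(L-\Lambda(S))S,\qquad\nabla^2f(S)[V]=\lag V,(L-\Lambda(S))V\rag .
\]
With $\En(\varphi)=\int|\nabla\varphi|^2\diff\mu$, the spectral gap of~\eqref{def:langevin} is
\[
\gap=\inf_\varphi\frac{\En(\varphi)}{\Var_\mu\varphi},
\]
where $\varphi$ ranges over smooth nonconstant functions. The gap modulo rotations, $\gap_0\geq\gap$, is the same infimum over functions with $\varphi(SQ)=\varphi(S)$ for all $Q\in\SO(p)$.

\begin{theorem}[\bf Sharp temperature threshold]\label{thm:main}
For all $d\geq1$ and $p\geq d+1$ there is $\alpha(p,d)>1$, with
\[
\alpha(p,1)=p\qquad\text{and}\qquad\alpha(p,d)\geq\alpha_M(p,d),
\]
such that the following holds. For $1<\kappa<\alpha(p,d)$ there are $c,C>0$, depending only on $(p,d,\kappa)$, for which:
\begin{enumerate}
\item[(a)] If $\beta\geq C\sqrt n$, then every $L$ obeying~\eqref{eq:cond} has
\[
\gap_0\geq c\beta\qquad\text{and}\qquad c/n\leq\gap\leq C/n .
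\]
\item[(b)] If $C\leq\beta\leq c\sqrt n$, then some $L$ obeying~\eqref{eq:cond} has
\[
\gap\leq\gap_0\leq\exp(-cn/\beta).
\]
\end{enumerate}
\end{theorem}

Thus the worst-case relaxation time falls from $\exp(\Omega(\sqrt n))$ to $\Theta(n)$ when $\beta$ changes by a constant factor. The landscape is benign in both cases. In~(a), the rate $1/n$ comes from the free diffusion of the global rotation.

The uniform distribution is rotation invariant, and its density with respect to $\mu$ is at most $e^{\beta\kappa nd/2}$. Hence in case~(a), the dynamics started from a uniformly random point is within $\eps$ of $\mu$ in total variation after time $O(n+\beta^{-1}\log(1/\eps))$.

\subsection{An instance-dependent bound}

Part~(a) uses the condition number through the following quantitative form of benignness.

\begin{definition}\label{def:benign}
The instance is \emph{$\gamma$-benign} if every $S\in\St(p,d)^{\otimes n}$ satisfies at least one of the following:
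\begin{enumerate}
\item[(i)] $|\nabla f(S)|\geq\gamma\,\delta(S)$;
\item[(ii)] some tangent vector $V$ with $\|V\|_\infty\leq1$ and $|V|\leq\delta(S)$ has $\nabla^2f(S)[V]\leq-\gamma\,\delta(S)^2$.
\end{enumerate}
\end{definition}

We call $L$ a \emph{network Laplacian} if $L=L_0\otimes I_d$, where $L_0$ is the Laplacian of a graph with nonnegative weights.

\begin{proposition}\label{prop:benign}
There is $\alpha(p,d)>1$, with $\alpha(p,1)=p$ and $\alpha(p,d)\geq\alpha_M(p,d)$, such that~\eqref{eq:cond} with $\kappa<\alpha(p,d)$ implies $\gamma$-benignness for some $\gamma=\gamma(p,d,\kappa)>0$. For network Laplacians and $p\geq d+3$, the same conclusion holds for every $\kappa$.
\end{proposition}

Let $E=[I_d,0]$, let $T$ be the tangent space of $\St(p,d)$ at $E$, and set
\[
\mathcal X=\{x\in T^n:M(x)=0\}.
\]
The Hessian at the minimizer $ZE$ is $\mathcal H=\Pi_{ZE}L$. It maps $\mathcal X$ to itself, and $\mathcal H\succeq I$ there. For real $s\geq2$ define
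\[
a_s=\max\{1,\|L\|_{s\to s}\},\qquad b_s=\max\{1,\|\mathcal H^{-1}\|_{s\to s}\},
\]
where the second operator norm is taken on $\mathcal X$.

\begin{theorem}[\bf Master theorem]\label{thm:master}
Suppose that $L$ obeys~\eqref{eq:cond} and is $\gamma$-benign. There are $c,C>0$, depending only on $(p,d,\kappa,\gamma)$, such that if
\begin{equation}\label{eq:beta}
\beta\geq C\left(s\,a_s^5\,b_s^2\,n^{1/s}+\log^2n\right)\quad\text{for some }s\geq2,
\end{equation}
then $\gap_0\geq c\beta$ and $c/n\leq\gap\leq C/n$.
\end{theorem}

Since $a_2\leq\kappa$ and $b_2=1$, Theorem~\ref{thm:main}(a) follows from Proposition~\ref{prop:benign} and the case $s=2$.

\subsection{Tightness of the bound and future work}

The mechanism behind Theorem~\ref{thm:main}(b) is as follows. Noise shortens the mean of each $S_i$ by an amount of order $1/\beta$, which depends on how stiffly site $i$ is held. Two large groups of slightly different stiffness therefore produce a signal of Euclidean size $\sqrt n/\beta$. A coupling of small spectral norm can focus this signal on $k\asymp n/\beta^2$ sites and cancel the field that aligns them with the rest. These sites then feel only their own weak interaction, which we choose to have two wells. The resulting barrier has order $\beta k\asymp n/\beta$.

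For $d=1$ the hypothesis on the condition number is sharp as well.

\begin{proposition}\label{prop:kappa}
Let $d=1$ and $\kappa>p$. There is an instance obeying~\eqref{eq:cond} for which $\gap_0$ decays exponentially as $\beta\to\infty$.
\end{proposition}

For $d\geq2$ we do not claim that $\alpha(p,d)$ is optimal. Any larger range of $\kappa$ in which Definition~\ref{def:benign} is verified carries over through Theorem~\ref{thm:master}. We leave two questions open. Is $\exp(Cn/\beta)$ an upper bound on the relaxation time in the regime of Theorem~\ref{thm:main}(b)? Can the logarithms in Corollary~\ref{cor:graph} below be removed?

\subsection{Applications}

In this subsection $L$ is not normalized.

\paragraph{Application 1: noisy Kuramoto models on networks}
For nonnegative couplings the theorem applies at much higher temperatures.

\begin{corollary}\label{cor:graph}
Let $L=L_0\otimes I_d$ be a network Laplacian with $\lambda_{\max}(L_0)/\lambda_2(L_0)\leq\kappa$. Assume that $\kappa<\alpha(p,d)$ or that $p\geq d+3$. If $\beta\lambda_2(L_0)\geq C\log^3n$, then $\gap_0\geq c\beta\lambda_2(L_0)$ and $c/n\leq\gap\leq C/n$. The constants depend only on $(p,d,\kappa)$.
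\end{corollary}
\begin{proof}
Rescale so that $\lambda_2(L_0)=1$. The weighted degrees are at most $\kappa$, so $a_s\leq2\kappa$. The matrix $e^{-tL_0}(I-\mathbf 1\mathbf 1^\top/n)$ has norm at most $e^{-t}$ on $\ell^2$ and at most $2$ on $\ell^\infty$. By the Riesz-Thorin theorem, its norm on $\ell^s$ is at most $2e^{-2t/s}$. Integrating in $t$ gives $b_s\leq Cs$. Now take $s=\max\{2,\log n\}$ in Theorem~\ref{thm:master}.
\end{proof}

For the Kuramoto model on a graph with $\lambda_{\max}/\lambda_2\leq\kappa<2$, this corollary and~\cite{BB19} cover all temperatures outside the window $1\lesssim\beta\lambda_2\lesssim\log^3n$.

\paragraph{Application 2: synchronization under Gaussian noise}
Let $A_{ij}=O_iO_j^\top+\sigma W_{ij}$ with standard Gaussian noise, and fix $p\geq d+1$. Suppose that $\sigma\leq c\sqrt{n/\log n}$ for a small $c=c(p,d)$. With high probability the certificate exists and its nonzero eigenvalues are $n\pm O(\sigma\sqrt{n\log n})$; see~\cite{L25} and the applications in~\cite{L26}. Theorem~\ref{thm:main}(a) then applies for all $\beta\geq Cn^{-1/2}$.

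For $d=1$ and $\sigma\geq1$, the master theorem does better. Here $L=n\Pp+\sigma(\diag(W\mathbf 1)-W)$. With high probability, $\|W\mathbf 1\|_\infty\leq C\sqrt{n\log n}$, $\|W\|\leq3\sqrt n$ and $\|W\|_{\infty\to\infty}\leq n$. Interpolation gives $\|W\|_{s\to s}\leq3n^{1-1/s}$. Choose $s$ with $n^{1/s}=30\sigma$. Then $L-n\Pp$ has norm at most $n/5$ on $\ell^s$, and a Neumann series gives $a_s,b_s=O(1)$ after normalization. It therefore suffices that
\[
\beta n\geq C(\sigma\log n+\log^2n).
\]

\subsection{Roadmap of the proof}\label{ss:roadmap}

We now outline the proof of Theorem~\ref{thm:master}. Assume $\beta\geq1$. Constants may depend on $(p,d,\kappa,\gamma)$, but never on $n$, $\beta$ or $s$.

A small spectral gap would produce a smooth $\varphi$ with $\int\varphi^2\diff\mu=1$ and small $\En(\varphi)$. We show that the probability measure $\nu=\varphi^2\mu$ then satisfies approximate first- and second-order optimality conditions. These force $\nu$ onto a set where $\mu$ is essentially log-concave modulo rotations.

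\paragraph{First-order condition.}
Let $\omega=p-(d+1)/2$, so that $\dim\St(p,d)=d\omega$, and define
\[
N(S)=\nabla f(S)+\frac\omega\beta S .
\]
The Frobenius norm of $N$ is not small under $\nu$. What we can prove is that every fixed linear image of $N$ is small in $\ell^{2s}$.

\begin{lemma}\label{lem:first}
Let $\mathcal A:\RR^{nd\times p}\to\RR^m$ be linear, with norm at most one between the Euclidean spaces. For all $s\geq2$ and $\rho>0$,
\[
\nu\big(\|\mathcal AN\|_{2s}>\rho\big)\leq\frac{4\sqrt{\En(\varphi)}}{\beta\rho}+\frac{Cs\,a_s\,n^{1/s}}{\beta\rho^2}.
\]
\end{lemma}

\paragraph{Second-order condition.}
The local fields $(LS)_i$ can be as large as $\sqrt n$, so we truncate. Given $h\geq2$, fix a smooth $\chi_0:\RR^{d\times p}\to[0,1]$ that equals $1$ on $\{|y|\leq h\}$ and $0$ on $\{|y|\geq2h\}$. Let $\chi$ be the operator that multiplies block $i$ by $\chi_0((LS)_i)$. Define the symmetric operator
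\[
\mathcal T(S)=\chi\,\Pi\,(L-\Lambda(S))\,\Pi\,\chi\qquad\text{on }\RR^{nd\times p}.
\]
It vanishes on normal vectors, so $\lambda_{\min}(\mathcal T)\leq0$.

\begin{lemma}\label{lem:second}
With a constant $C_h$ that also depends on $h$,
\[
\int|\lambda_{\min}(\mathcal T)|\diff\nu\leq\frac{2\En(\varphi)}\beta+C_h\left(\frac{\log^2n}\beta\right)^{1/3}.
\]
\end{lemma}

\paragraph{Removing the thermal background.}
Near $E$, write $\St(p,d)$ as a graph $y\mapsto E+y+t(y)$ over $T$. Here $t(y)$ lies in the normal space $\{PE:P=P^\top\}$, with $|t(y)|\leq C|y|^2$ and $\|Dt(y)\|\leq C|y|$. Applying $t$ to each block gives the chart
\[
\Psi(x)=ZE+x+t(x),\qquad x\in T^n,\quad\|x\|_\infty\text{ small}.
\]
For every $R\in\RR^{nd\times p}$, the linearized criticality equation
\begin{equation}\label{eq:linear}
Lx-\Gamma ZE+Z\eta=R
\end{equation}
has a unique solution with $x\in\mathcal X$, $\eta\in T$, and $\Gamma$ symmetric and block diagonal. It is
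\[
\eta=M(\Pi_{ZE}R),\qquad x=\mathcal H^{-1}(\Pi_{ZE}R-Z\eta),\qquad\Gamma_i=\sym\big((Lx-R)_iE^\top\big).
\]
Write $\mathcal GR=(x,\Gamma)$ and $\tn{(x,\Gamma)}=\|x\|_{2s}+\|Lx\|_{2s}+\|\Gamma\|_{2s}$. For a small constant $\rho_0$, set $\rho=\rho_0/(a_s^2b_s)$ and
\[
\mathcal C=\{x\in\mathcal X:\|x\|_{2s}+\|Lx\|_{2s}<3\rho\},\qquad G=\{\Psi(x)Q:x\in\mathcal C,\ Q\in\SO(p)\}.
\]
The next statement is deterministic, and it is the only place where benignness is used.

\begin{proposition}\label{prop:rigid}
Let $L$ be $\gamma$-benign, let $h$ be a large enough constant, and let $\rho_0$ be a small enough constant. If
\[
\|N(S)\|_{2s}\leq\rho,\qquad\max_{Q\in\SO(p)}\tn{\mathcal G(N(S)Q)}\leq\rho,\qquad\lambda_{\min}(\mathcal T(S))>-\gamma/8,
\]
then $S\in G$.
\end{proposition}

\begin{lemma}\label{lem:local}
Let $\rho_0$ be small enough and $\beta\geq C$. The conditional measure $\mu_G=\mu(\cdot\,|\,G)$ satisfies
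\[
\Var_{\mu_G}\varphi\leq Cn\int|\nabla\varphi|^2\diff\mu_G .
\]
For rotation invariant $\varphi$, the factor $Cn$ can be replaced by $C/\beta$.
\end{lemma}

\section{Proof}

Section~\ref{ss:benign} proves Proposition~\ref{prop:benign}. Sections~\ref{ss:opt}--\ref{ss:master} prove the master theorem. Section~\ref{ss:lower} contains the lower bounds.

\subsection{Quantitative benignness}\label{ss:benign}

The zero-temperature proofs in~\cite{L25,EW24,L26,MB24} apply the same vector field at every site. We first show that arguments of this kind tolerate errors, uniformly in $n$. For a tangent vector field $F$ on $\St(p,d)$, write $F(S)=(F(S_i))_{i\leq n}$.

Let $E'$ be a point of $\St(p,d)$ nearest to $M=M(S)$. The singular values of $M$ are at most one, so
\begin{equation}\label{eq:dist}
\delta(S)^2\leq|S-ZE'|^2=2n(d-\|M\|_*)\leq2n(d-|M|^2)=2\delta(S)^2 .
\end{equation}

\begin{lemma}\label{lem:field}
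Suppose that both alternatives of Definition~\ref{def:benign} fail at $S$, and let $\delta=\delta(S)$. Then
\[
|\lag\nabla f(S),F(S)\rag|\leq C\gamma\delta^2,\qquad\nabla^2f(S)[F(S)]\geq-C\gamma\delta^2,
\]
where $C$ depends only on $p$, $d$ and the $C^1$ norm of $F$.
\end{lemma}
\begin{proof}
Choose a skew-symmetric $\Omega$ with $E'\Omega=F(E')$ and $|\Omega|\leq C$. The tangent vector $V=F(S)-S\Omega$ satisfies $|V_i|\leq C|S_i-E'|$. Thus $\|V\|_\infty\leq C$ and, by~\eqref{eq:dist}, $|V|\leq C\delta$. Rotation invariance gives $\lag\nabla f,S\Omega\rag=0$, so the first claim follows from the failure of~(i).

Since $(L-\Lambda(S))S=\nabla f$,
\[
\nabla^2f[F(S)]=\nabla^2f[V]+2\lag V,(\nabla f)\Omega\rag+\lag\nabla f,\Pi(S\Omega\Omega^\top)\rag .
\]
The first term is at least $-C\gamma\delta^2$, because (ii) fails for a constant multiple of $V$. The second is $O(\gamma\delta^2)$. So is the third, by the first claim applied to the field $S_i\mapsto\Pi_{S_i}(S_i\Omega\Omega^\top)$.
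\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:benign}]
In Cases 1--3, suppose that both alternatives fail at $S$. Then $\delta=\delta(S)>0$. We derive an inequality that contradicts Lemma~\ref{lem:field} once $\gamma$ is small.

\medskip\noindent{\bf Case 1: $d=1$ and $\kappa<p$.}
We use the certificate of~\cite{EW24}. Rotate so that $M(S)=me_1^\top$ with $m\geq0$. Let $F_a(S)=Ze_a^\top-Y_a$ for $1\leq a\leq p$, where $(Y_a)_i=S_{ia}S_i$. Then
\[
\sum_a\nabla^2f[F_a(S)]=\sum_a\lag Y_a,LY_a\rag-(p-1)\lag S,LS\rag,\qquad\lag\nabla f,F_1(S)\rag=-\lag Y_1,LS\rag .
\]
Put $v=1-m^2=\delta^2/n$ and $u=1-n^{-1}\sum_iS_{i1}^2\leq v$. We have $\lag Y_1,\Pp S\rag=nmu$ and
\[
\sum_a|\Pp Y_a|^2=n-n^{-1}|S^\top S|^2\leq n\Big(2u-\frac{pu^2}{p-1}\Big).
\]
The matrix $K=\kappa\Pp-L$ is positive semidefinite. Hence $\lag Y_1,KY_1\rag\geq2\xi\lag Y_1,KS\rag-\xi^2\lag S,KS\rag$ for every real $\xi$. Also $\lag S,KS\rag\leq(\kappa-1)nv\leq\kappa(p-1)nv/p$. Taking $\xi=pmu/((p-1)v)\in[0,2]$ gives
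\begin{align*}
\sum_a\nabla^2f[F_a(S)]+2\xi\lag\nabla f,F_1(S)\rag
&\leq n\kappa\Big(2u-\frac{pu^2}{(p-1)v}\Big)-(p-1)nv\\
&\leq-(p-1)\Big(1-\frac\kappa p\Big)\delta^2 .
\end{align*}

\noindent{\bf Case 2: $\kappa<\alpha_M(p,d)$.}
For $\Phi$ in an orthonormal basis of $\RR^{d\times p}$, take
\[
F_\Phi(S_i)=\Phi-(1-\tau)\Phi S_i^\top S_i-\tau S_i\Phi^\top S_i .
\]
It is shown in~\cite[Section 3.2 and the proof of Theorem 2.3]{L26} that, for every $S$,
\begin{equation}\label{eq:ling}
\sum_\Phi\nabla^2f[F_\Phi(S)]=\lag L,\Sigma\rag-\big(2(d-1)\tau^2+p-d\big)\lag L,SS^\top\rag,
\end{equation}
where $\Sigma\succeq0$ and $\Tr(\Pp\Sigma)\leq(2d-4(d-1)\tau(1-\tau))\delta^2$. For the optimal $\tau$ in~\eqref{def:alphaM}, the right side is at most $-c\delta^2$.

\medskip\noindent{\bf Case 3: network Laplacians with $p\geq d+3$.}
We follow~\cite{MB24} and take $\tau=1$, for which $\Sigma_{ij}=\lag S_i,S_j\rag S_iS_j^\top$. If $w_{ij}\geq0$ are the edge weights, then
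\[
\lag L,\Sigma\rag=\sum_{i,j}w_{ij}\big(d^2-\lag S_i,S_j\rag^2\big)\leq2d\lag L,SS^\top\rag .
\]
So~\eqref{eq:ling} is at most $-(p-d-2)\delta^2$.

\medskip\noindent{\bf Case 4: any $p\geq d+1$ and $\kappa$ close to one.}
Replacing $\Pp$ by $L$ changes $\nabla f$ and $\Lambda(S)$ by at most $(\kappa-1)\delta$ in Frobenius norm. For $V$ obeying the norm bounds in~(ii), it changes $\nabla^2f[V]$ by at most $2(\kappa-1)\delta^2$. It is therefore enough to treat $L=\Pp$, where
\[
(\nabla f)_i=-\Pi_{S_i}M,\qquad\nabla^2f[V]=\sum_i\lag V_i,\sym(MS_i^\top)V_i\rag-n|M(V)|^2 .
\]

Suppose first that $|u^\top M|<1/(2p^2)$ for some unit vector $u$. Then $n/2\leq\delta^2\leq nd$. The matrix $I-S^\top S/n$ has trace $p-d\geq1$, so it has a unit eigenvector $z$ with eigenvalue at least $1/p$. The tangent vector $V_i=\frac12uz^\top(I-S_i^\top S_i)$ has $\nabla^2f[V]\leq-n/(8p^2)$, and (ii) holds.

Otherwise $M$ lies in a fixed compact set of full-rank matrices. A critical point $U$ of $-\lag M,\cdot\rag$ on $\St(p,d)$ has $M=PU$ with $P$ symmetric. If it is second-order critical, the directions $uz^\top$ with $Uz=0$ show that $P\succeq0$. Hence $U=E'$, which is a nondegenerate minimizer. By compactness there is $\gamma_1(p,d)>0$ such that every site is of one of two kinds:
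\begin{itemize}
\item $|\Pi_{S_i}M|\geq\gamma_1|S_i-E'|$; or
\item some unit tangent vector $X_i$ has $\lag X_i,\sym(MS_i^\top)X_i\rag\leq-\gamma_1$.
\end{itemize}
If the sites of the first kind carry half of $|S-ZE'|^2$, then (i) holds. If not, put $V_i=|S_i-E'|X_i/(2\sqrt d)$ at the remaining sites and $V_i=0$ elsewhere. Then (ii) holds by~\eqref{eq:dist}.
\end{proof}

\subsection{Optimality conditions at positive temperature}\label{ss:opt}

\begin{proof}[\bf Proof of Lemma~\ref{lem:first}]
The Laplace-Beltrami operator of $\St(p,d)$ satisfies $\Delta S_i=-\omega S_i$. Indeed, $\Delta S_i$ is a multiple of $S_i$ by equivariance under $\Od(d)\times\Od(p)$, and $\Delta|S_i|^2=0$ determines the multiple. Integration by parts then gives, for constant $z\in\RR^{nd\times p}$ and every $C^1$ function $g$,
\begin{equation}\label{eq:ibp}
\beta\int\lag z,N\rag\,g\diff\mu=\int\lag\Pi z,\nabla g\rag\diff\mu .
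\end{equation}
Put $w_i=1+|(LS)_i|$, so that $\|w\|_\infty\leq\|w\|_s\leq Ca_sn^{1/s}$. Differentiating $N_i=\Pi_{S_i}(LS)_i+\omega S_i/\beta$ yields
\begin{equation}\label{eq:DN}
|\lag z,DN[\Pi z]\rag|\leq C\sum_iw_i|z_i|^2 .
\end{equation}

Let $z^j$ be the rows of $\mathcal A$, and set
\[
q=2s,\qquad Y_j=\lag z^j,N\rag,\qquad F=\sum_j|Y_j|^q,\qquad\bar z=\sum_j|Y_j|^{q-2}Y_jz^j .
\]
Then $|\bar z|\leq F^{1-1/q}$. Apply~\eqref{eq:ibp} with $z=z^j$ and $g=\varphi^2|Y_j|^{q-2}Y_j/(\rho^q+F)$, and sum over $j$:
\begin{align*}
\beta\int\frac F{\rho^q+F}\diff\nu={}&\int\frac{2\varphi\lag\bar z,\nabla\varphi\rag}{\rho^q+F}\diff\mu
+(q-1)\int\frac{\sum_j|Y_j|^{q-2}\lag z^j,DN[\Pi z^j]\rag}{\rho^q+F}\diff\nu\\
&-q\int\frac{\lag\bar z,DN[\Pi\bar z]\rag}{(\rho^q+F)^2}\diff\nu .
\end{align*}
The first term is at most $2\sqrt{\En(\varphi)}/\rho$. By~\eqref{eq:DN}, the third is at most $Cqa_sn^{1/s}/\rho^2$ in absolute value.

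For the second term, put $v_j=\sum_i|z^j_i|^2w_i$. The nonnegative matrix $(|z_i^j|^2)_{j,i}$ has row sums at most $1$ and column sums at most $dp$, so $\|v\|_s\leq C\|w\|_s$. H\"older's inequality gives $\sum_j|Y_j|^{q-2}v_j\leq F^{1-2/q}\|v\|_s$. This term is therefore also at most $Cqa_sn^{1/s}/\rho^2$.

The lemma follows because $F/(\rho^q+F)\geq1/2$ when $\|Y\|_q>\rho$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:second}]
For a tangent field $X$ put $\dv_\mu X=\dv X-\beta\lag X,\nabla f\rag$. Integrating the Bochner identity
\[
\dv_\mu(\nabla_XX)=X(\dv_\mu X)+\Tr(\nabla X\circ\nabla X)+\Ric(X,X)+\beta\nabla^2f[X]
\]
shows that the last three terms have total integral $\int(\dv_\mu X)^2\diff\mu\geq0$. The Ricci curvature of the product is bounded independently of $n$. Let $\partial_k$ denote the derivatives along an orthonormal basis of the tangent space, with $X$ viewed as an $\RR^{nd\times p}$-valued function. We obtain
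\begin{equation}\label{eq:bochner}
-\beta\int\nabla^2f[X]\diff\mu\leq\int\Big(\sum_k|\partial_kX|^2+C|X|^2\Big)\diff\mu .
\end{equation}

Call an operator-valued function $\mathcal B(S)$ \emph{tame} if
\[
\|\mathcal B\|\leq C_h\qquad\text{and}\qquad\sum_k|(\partial_k\mathcal B)v|^2\leq C_h|v|^2\quad\text{for all }v .
\]
Sums and products of tame operators are tame, and the constant operator $L$ is tame. So is a block diagonal operator whose $i$th block is a fixed bounded Lipschitz function of $(S_i,(LS)_i)$. This is because $\sum_k(|\partial_kS_i|^2+|\partial_k(LS)_i|^2)\leq dp(1+\kappa^2)$. Both $\Pi\chi$ and $\chi\Pi\Lambda(S)\Pi\chi$ have this form, since $\chi_0$ has compact support. Hence $\mathcal T$ is tame.

Let $u\geq1$ and $\mathcal U=e^{-u\mathcal T}/|e^{-u\mathcal T}|$. In an eigenbasis of $\mathcal T$, convexity of the exponential gives
\[
\big|e^{-\xi u\mathcal T}(\partial_k\mathcal T)e^{-(1-\xi)u\mathcal T}\big|\leq\big|(\partial_k\mathcal T)e^{-u\mathcal T}\big|\qquad(0\leq\xi\leq1).
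\]
Duhamel's formula now gives $|\partial_k\mathcal U|\leq u|(\partial_k\mathcal T)\mathcal U|$. Consequently $\sum_k|\partial_k(\Pi\chi\mathcal U)|^2\leq C_hu^2$.

The columns of $\varphi\,\Pi\chi\mathcal U$ are tangent fields. Apply~\eqref{eq:bochner} to each of them and add the results:
\[
-\beta\int\Tr(\mathcal T\mathcal U^2)\diff\nu\leq2\En(\varphi)+C_hu^2 .
\]
The eigenvalues of $\mathcal U^2$ are Gibbs weights on the $ndp$ eigenvalues of $\mathcal T$. Their entropy is at most $\log(ndp)$, so
\[
\Tr(\mathcal T\mathcal U^2)\leq\lambda_{\min}(\mathcal T)+\frac{\log(ndp)}{2u}.
\]
Taking $u=(\beta\log(ndp))^{1/3}$ completes the proof.
\end{proof}

\subsection{Removing the thermal background}

\begin{proof}[\bf Proof of Proposition~\ref{prop:rigid}]
The hypotheses and the conclusion are invariant under $\SO(p)$. We may thus assume that $M(S)=PE$ with $P\succeq0$. Write $N=N(S)=(L-\Lambda)S$, where $\Lambda=\Lambda(S)-\omega I/\beta$. In this proof $C$ does not depend on $h$ or $\rho_0$.

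We construct a point $B\in G$ with nearly the same value of $N$ as $S$, and then prove that $S=B$.

\medskip\noindent{\bf Step 1: the background.}
The formulas after~\eqref{eq:linear} and the inequality $\|\cdot\|_{2s}\leq\|\cdot\|_s$ give $\tn{\mathcal GR}\leq Ca_sb_s\|R\|_s$. Let
\[
R(x,\Gamma)=-Lt(x)+\Gamma(x+t(x)).
\]
This map vanishes at the origin. By H\"older's inequality, it is $Ca_s\rho$-Lipschitz from the ball $\tn{(x,\Gamma)}\leq2\rho$ to $\ell^s$. Since $a_s^2b_s\rho=\rho_0$ is small, the map $(x,\Gamma)\mapsto\mathcal G(N+R(x,\Gamma))$ is a contraction of this ball into itself.

Let $(x,\Gamma)$ be its fixed point and put $B=\Psi(x)\in G$. Equation~\eqref{eq:linear} becomes
\begin{equation}\label{eq:B}
(L-\Gamma)B=N-Z\eta\qquad\text{for some }\eta\in T .
\end{equation}
Moreover, $\|B-ZE\|_\infty$, $\|\Gamma\|_\infty$ and $\|LB\|_\infty$ are all at most $C\rho$. Set $W=S-B$, and suppose for contradiction that $W\neq0$.

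\medskip\noindent{\bf Step 2: the term $\eta$ is negligible.}
The matrices $S^\top N$ and $B^\top(N-Z\eta)$ are symmetric. Hence so is their difference $W^\top N+nM(B)^\top\eta$. For $\eta\in T$, the skew-symmetric part of $E^\top\eta$ has norm at least $|\eta|/\sqrt2$. Also $|M(B)-E|\leq C\rho$ and $|N|\leq\rho\sqrt n$. It follows that $n|\eta|\leq2|W||N|$, and so
\[
|Z\eta|\leq2\rho|W| .
\]

\noindent{\bf Step 3: an approximate critical point.}
Choose $Q_i\in\SO(p)$ with $B_iQ_i=E$ and $|Q_i-I|\leq C\rho$, and define
\[
\bar S_i=S_iQ_i=E+\bar W_i,\qquad\bar W_i=W_iQ_i .
\]
Then $|\bar W|=|W|$ and $|\bar W-W|\leq C\rho|W|$. Put $\bar\Lambda=\Lambda-\Gamma$. Subtracting~\eqref{eq:B} from $(L-\Lambda)S=N$ gives
\[
LW-\bar\Lambda S=\Gamma W+Z\eta .
\]
In particular $|\bar\Lambda|=|\bar\Lambda S|\leq C|W|$. Therefore
\[
(L-\bar\Lambda)\bar S=L(\bar W-W)+\bar\Lambda(S-\bar S)+\Gamma W+Z\eta
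\]
has norm at most $C\rho|W|$. Its tangent and normal components at $\bar S$ yield
\begin{equation}\label{eq:approx}
|\nabla f(\bar S)|\leq C\rho|W|,\qquad|\Lambda(\bar S)-\bar\Lambda|\leq C\rho|W| .
\end{equation}

\noindent{\bf Step 4: $\bar S$ is not synchronized.}
Since $\bar S_i\bar S_i^\top=I_d$, the matrix
\[
D=-\sym\big(M(\bar W)E^\top\big)=\frac1{2n}\sum_i\bar W_i\bar W_i^\top
\]
is positive semidefinite, with trace $|W|^2/(2n)$. Because $M(x)=0$, we have $M(B)=P_BE$ for a symmetric $P_B=I+O(\rho)$. Thus $M(W)=(P-P_B)E$ is normal at $E$, while
\[
|M(\bar W)-M(W)|\leq C\rho|W|/\sqrt n\leq C\rho .
\]
As $P\succeq0$, this gives $D\preceq(1+C\rho)I$. Splitting $M(\bar W)$ into its normal and tangent parts, we find
\[
n|M(\bar W)|^2\leq n|D|^2+C\rho^2|W|^2\leq\big(\tfrac12+C\rho\big)|W|^2 .
\]
Since $\delta(\bar S)^2=|W|^2-n|M(\bar W)|^2$, we conclude that $|W|/2\leq\delta(\bar S)\leq|W|$.

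\medskip\noindent{\bf Step 5: negative curvature at $S$.}
By~\eqref{eq:approx} and Step~4, alternative~(i) fails at $\bar S$ when $\rho_0$ is small. So there is a tangent vector $V$ at $\bar S$ with
\[
\|V\|_\infty\leq1,\qquad|V|\leq|W|,\qquad\nabla^2f(\bar S)[V]\leq-\gamma|W|^2/4 .
\]
The vector $U_i=V_iQ_i^\top$ is tangent at $S$. It satisfies $U_iU_i^\top=V_iV_i^\top$ and $|U-V|\leq C\rho|V|$. Now use
\[
\Lambda(S)=\Lambda(\bar S)+(\bar\Lambda-\Lambda(\bar S))+\Gamma+\omega I/\beta,
\]
together with~\eqref{eq:approx} and $\sum_i|V_i|^4\leq|V|^2$. This gives
\[
\nabla^2f(S)[U]\leq(-\gamma/4+C\rho)|W|^2 .
\]

It remains to insert the cutoff. Let $\mathcal J=\{i:|(LS)_i|>h\}$. Since $\|LB\|_\infty\leq1\leq h/2$, we have $|(LS)_i|\leq2|(LW)_i|$ on $\mathcal J$. Hence
\[
\#\mathcal J\leq C|W|^2/h^2,\qquad\sum_{i\in\mathcal J}|(LS)_i|\leq C|W|^2/h .
\]
The vectors $U$ and $\chi U$ differ only on $\mathcal J$, and $\|U\|_\infty\leq1$. Therefore
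\[
\lag U,\mathcal TU\rag\leq\nabla^2f(S)[U]+2\kappa|U|\sqrt{\#\mathcal J}+\sum_{i\in\mathcal J}|(LS)_i|\leq\Big(-\frac\gamma4+C\rho+\frac Ch\Big)|W|^2 .
\]
For large $h$ and small $\rho_0$, the right side is at most $-\gamma|W|^2/8<0$. Since $|U|\leq|W|$, this contradicts $\lambda_{\min}(\mathcal T)>-\gamma/8$. Thus $S=B\in G$.
\end{proof}

\subsection{Proof of the master theorem}\label{ss:master}

We use three standard facts about Poincar\'e inequalities; see~\cite[Chapter 4]{BGL14}. A density $e^{-U}$ on a convex set with $\nabla^2U\succeq\lambda I$ has Poincar\'e constant at most $1/\lambda$. Multiplying a density by a function bounded above and below changes the constant by a bounded factor. Finally, Poincar\'e inequalities tensorize.

\begin{proof}[\bf Proof of Lemma~\ref{lem:local}]
In the chart $\Psi$, the measure $\mu$ has density proportional to $e^{-U}$, where
\[
U(x)=\beta f(\Psi(x))-\sum_i\log j(x_i)
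\]
and $j$ is a fixed smooth positive function. For $x\in\mathcal C$,
\[
\|L\Psi(x)\|_\infty\leq\|Lx\|_{2s}+Ca_s\|x\|_{2s}^2\leq C\rho_0 .
\]
The second derivative of $f\circ\Psi$ in a direction $v\in\mathcal X$ is therefore
\[
\lag D\Psi[v],L\,D\Psi[v]\rag+\sum_i\lag D^2t(x_i)[v_i,v_i],(L\Psi(x))_i\rag\geq(1-C\rho_0)|v|^2 .
\]
Thus $\nabla^2U\succeq(\beta/2)I$ on the convex set $\mathcal C$.

The map $\pi(S)=\pol(M(S))$ is smooth near $G$ and commutes with $\SO(p)$. The set $\mathcal C$ is invariant under the stabilizer of $E$, so $G\cap\pi^{-1}(E)=\Psi(\mathcal C)$. Since $\mu_G$ is rotation invariant, it is the law of $\Psi(x)Q$, where $Q$ is Haar distributed and independent of $x$. By the coarea formula, $x$ has density proportional to $e^{-U}/J$ on $\mathcal C$, where $J$ is the normal Jacobian of $\pi\circ\Psi$.

The orthogonal complement of $\mathcal X$ in $T^n$ is $\{Z\eta:\eta\in T\}$. On it, the derivative of $\pi\circ\Psi$ is $Z\eta\mapsto\eta+O(\rho_0|\eta|)$. As $\dim T$ does not depend on $n$, the function $J$ is within a factor of two of a constant. Hence the law of $x$ has Poincar\'e constant at most $C/\beta$.

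Haar measure on $\SO(p)$ has Poincar\'e constant at most $C$. The gradient of $\varphi(\Psi(x)Q)$ has norm at most $2|\nabla\varphi|$ in $x$ and at most $\sqrt n|\nabla\varphi|$ in $Q$. The gradient in $Q$ vanishes when $\varphi$ is invariant. Tensorization proves both claims.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:master}]
Fix $h$ and $\rho_0$ as in Proposition~\ref{prop:rigid} and Lemma~\ref{lem:local}. We have $NQ=\sum_{k,l}Q_{kl}Ne_ke_l^\top$, and the solution map $R\mapsto(x,Lx,\Gamma)$ of~\eqref{eq:linear} has Euclidean norm at most $C$. So the first two hypotheses of Proposition~\ref{prop:rigid} follow from $p^2+1$ inequalities $\|\mathcal AN\|_{2s}\leq c\rho$, with fixed maps $\mathcal A$ of norm at most one.

Lemmas~\ref{lem:first} and~\ref{lem:second} and Markov's inequality now give
\[
\nu(G^c)\leq C\left(\frac{\sqrt{\En(\varphi)}}{\beta\rho}+\frac{s\,a_s\,n^{1/s}}{\beta\rho^2}+\frac{\En(\varphi)}\beta+\Big(\frac{\log^2n}\beta\Big)^{1/3}\right).
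\]
Under~\eqref{eq:beta}, this is at most $1/4$ whenever $\En(\varphi)\leq c_1\beta$, for a small constant $c_1$. Taking $\varphi=1$ gives $\mu(G^c)\leq1/4$.

Now let $\int\varphi\diff\mu=0$, $\int\varphi^2\diff\mu=1$ and $\En(\varphi)\leq c_1\beta$. By Cauchy-Schwarz, $|\int_G\varphi\diff\mu|=|\int_{G^c}\varphi\diff\mu|\leq1/4$. Hence
\[
\mu(G)\Var_{\mu_G}\varphi\geq\frac34-\frac43\cdot\frac1{16}=\frac23 .
\]
Lemma~\ref{lem:local} gives $\En(\varphi)\geq c/n$, and $\En(\varphi)\geq c\beta$ if $\varphi$ is invariant. This proves the lower bounds on $\gap$ and $\gap_0$.

For the upper bound take $\varphi=\lag M(S),E\rag$, so that $\En(\varphi)\leq d/n$. Since $\mu$ is $\Od(p)$-invariant and $|M(S)|^2\geq d/2$ on $G$, we have $\Var_\mu\varphi=p^{-1}\int|M(S)|^2\diff\mu\geq c$.
\end{proof}

\subsection{Proof of the lower bounds}\label{ss:lower}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}(b)]
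Fix $\eps\in(0,1/2)$ with $(1+3\eps)/(1-\eps)\leq\kappa$. We construct $L$ with $(1-\eps)\Pp\preceq L\preceq(1+3\eps)\Pp$. Replacing $(L,\beta)$ by $(L/(1-\eps),(1-\eps)\beta)$ then gives~\eqref{eq:cond}. We will choose small constants $\zeta$ and $r$, and afterwards take $\beta$ larger than a constant.

\medskip\noindent{\bf Step 1: a system with two wells.}
Choose a finite set $\{U_1,\dots,U_{k_0}\}\subset\St(p,d)$, closed under negation, such that every polynomial of degree at most two that vanishes on it vanishes on $\St(p,d)$. We claim that, for $M\in\RR^{d\times p}$ and $X\in\RR^{p\times p}$,
\begin{equation}\label{eq:wells}
M+U_aX\in\St(p,d)\ \text{ for all }a\quad\Longrightarrow\quad|M|^2\in\{0,d\}.
\end{equation}
Indeed, the hypothesis extends to all $U\in\St(p,d)$. Its even and odd parts in $U$ read
\[
MM^\top+UXX^\top U^\top=I_d,\qquad\sym(UXM^\top)=0 .
\]
The first identity forces $XX^\top$ to be a multiple of $I_p$. The second forces $XM^\top=0$. So $X=0$ or $M=0$, which proves~\eqref{eq:wells}.

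Let $k$ be a multiple of $k_0$. Let $U\in\RR^{kd\times p}$ contain each $U_a$ exactly $k/k_0$ times, and let $Z_0$ consist of $k$ copies of $I_d$. Then $Z_0^\top U=0$ and $U^\top U\succeq ckI$. Let $J$ be the orthogonal projection onto the complement of the column space of $[Z_0,U]$.

Any $S_0\in\St(p,d)^{\otimes k}$ can be written as $Z_0M_0+UX+JS_0$, where $M_0$ is the mean of its $k$ blocks and $|X|\leq C$. Moreover,
\[
|JS_0|^2\geq\frac k{k_0}\sum_a\dist\big(M_0+U_aX,\St(p,d)\big)^2 .
\]
By~\eqref{eq:wells} and compactness, there is $\delta_0(p,d)>0$ such that
\begin{equation}\label{eq:barrier}
d/4\leq|M_0|^2\leq3d/4\quad\Longrightarrow\quad|JS_0|^2\geq\delta_0k .
\end{equation}

\noindent{\bf Step 2: the instance.}
Put
\[
\theta=\frac{2(1+\eps)}{\omega\eps}\,\beta,
\]
and let $k$ be the largest multiple of $k_0$ with $\theta^2k\leq\zeta n$. If $C\leq\beta\leq c\sqrt n$, then $k\asymp n/\beta^2$ and $k\leq n/3$. Partition the sites into $I_0,I_1,I_2$, with $\#I_0=k$ and $\#I_1,\#I_2\geq n/4$. Define
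\[
w=\mathbf 1+\eps\mathbf 1_{I_1},\qquad\bar n=\sum_iw_i,\qquad u=\frac{\mathbf 1_{I_1}}{\#I_1}-\frac{\mathbf 1_{I_2}}{\#I_2},\qquad v=\mathbf 1_{I_0}-\frac k{\bar n}w .
\]
With $J$ acting on the sites in $I_0$, let
\[
L=\Big(\diag(w)-\frac{ww^\top}{\bar n}\Big)\otimes I_d+\eps J+\theta\,(uv^\top+vu^\top)\otimes I_d .
\]
All three terms annihilate $Z$. The first lies between $\Pp$ and $(1+\eps)\Pp$. The third has norm at most $2\theta|u||v|\leq C\sqrt\zeta\leq\eps$. So $L$ has the required spectrum.

Let $S_0$ be the restriction of $S$ to $I_0$, and put
\[
\Sigma=\sum_{i\in I_0}S_i,\qquad Y=\sum_iu_iS_i,\qquad\tilde w=w+\theta ku .
\]
Note that $\sum_i\tilde w_i=\bar n$, that $\tilde w_i=1$ on $I_0$, and that $|\tilde w_i-w_i|\leq C\theta k/n\leq C/\beta$. Completing the square gives
\begin{equation}\label{eq:energy}
f(S)=\text{const}-\frac1{2\bar n}\Big|\sum_i\tilde w_iS_i\Big|^2+\theta\lag Y,\Sigma\rag+\frac\eps2|JS_0|^2+\frac{\theta^2k^2}{2\bar n}|Y|^2 .
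\end{equation}
The last term is $O(\zeta k)$ uniformly in $S$.

\medskip\noindent{\bf Step 3: integrating out $I_1\cup I_2$.}
Let $\ell(z)=\log\int e^{\lag z,S_i\rag}\diff S_i$, for the uniform probability measure on $\St(p,d)$. We linearize the square in~\eqref{eq:energy} with a Gaussian integral over $y\in\RR^{d\times p}$. The marginal density of $S_0$ is then proportional to
\begin{equation}\label{eq:marginal}
\exp\Big(-\frac{\beta\eps}2|JS_0|^2+O(\zeta\beta k)\Big)\,\Xi(\Sigma),\qquad\Xi(\Sigma)=\int e^{H(y,\Sigma)}\diff y,
\end{equation}
where
\[
H(y,\Sigma)=-\frac{\beta\bar n}2|y|^2+\beta\lag y,\Sigma\rag+\sum_{i\notin I_0}\ell\big(\beta\tilde w_iy-\beta\theta u_i\Sigma\big).
\]
The function $\Xi$ is convex and even, so $\Xi(\Sigma)\geq\Xi(0)$. We now bound it from above for $|\Sigma|\leq k\sqrt d$.

\emph{The region $\dist(y,\St(p,d))>r$.}
We have $\ell(z)\leq\|z\|_*$ and $\lag y,\Sigma\rag\leq k\|y\|_*$, because $\Sigma$ is a sum of $k$ points of $\St(p,d)$. Also $\dist(y,\St(p,d))^2=|y|^2-2\|y\|_*+d$ and $\beta\theta k\leq Cn$. Hence
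\[
H(y,\Sigma)\leq\frac{\beta\bar n}2\Big(d-\dist(y,\St(p,d))^2\Big)+Cn .
\]
On the other hand, restricting $y$ and every $S_i$ with $i\notin I_0$ to within $1/\beta$ of $E$ shows that
\[
\Xi(0)\geq\exp\big(\beta\bar nd/2-Cn\log\beta\big).
\]
For $\beta$ large in terms of $r$, this region therefore contributes at most $\Xi(0)$ to $\Xi(\Sigma)$.

\emph{The region $\dist(y,\St(p,d))\leq r$.}
For full-rank $z$, the function $\lag z,\cdot\rag$ has a unique maximizer on $\St(p,d)$, namely $\pol(z)$, and it is nondegenerate. Laplace's method gives, uniformly on compact sets of such $z$,
\[
\nabla\ell(\beta z)=\pol(z)+\beta^{-1}g(z)+O(\beta^{-2}),\qquad\nabla^2\ell(\beta z)=O(\beta^{-1}),
\]
where $g$ is continuous and homogeneous of degree $-1$.

For $z\in\St(p,d)$, the vector $\nabla\ell(\beta z)$ is the mean of the law proportional to $e^{-\beta|S_i-z|^2/2}$. By symmetry this mean is a multiple of $z$. We have $\lag z,S_i\rag=d-|S_i-z|^2/2$, and the mean of $|S_i-z|^2$ is asymptotic to $d\omega/\beta$. Thus
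\[
g(z)=-\omega z/2\qquad\text{for }z\in\St(p,d).
\]

Let $\tilde w_{(1)}=1+\eps+O(1/\beta)$ and $\tilde w_{(2)}=1+O(1/\beta)$ be the values of $\tilde w$ on $I_1$ and $I_2$. Since $|\theta u_i\Sigma|\leq C/\beta$ and $\theta^2|u|^2k^2\leq C\zeta k$, Taylor's formula gives
\[
H(y,\Sigma)-H(y,0)=\beta\Big\lag\Sigma,\ y-\theta\big[\nabla\ell(\beta\tilde w_{(1)}y)-\nabla\ell(\beta\tilde w_{(2)}y)\big]\Big\rag+O(\zeta\beta k).
\]
The two polar factors cancel. By the choice of $\theta$, the second argument of the inner product equals
\[
y+\frac2\omega\,g(y)+O(1/\beta).
\]
This tends to zero uniformly as $r\to0$ and $\beta\to\infty$. In other words, the thermal correction cancels the aligning field $y$.

We combine the two regions with~\eqref{eq:marginal}. For small $\zeta$ and $r$, and for $\beta\geq C$, the marginal density of $S_0$ is proportional to
\begin{equation}\label{eq:final}
\exp\Big(-\frac{\beta\eps}2|JS_0|^2+e(S_0)\Big),\qquad|e(S_0)|\leq\frac{\eps\delta_0}{16}\beta k .
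\end{equation}

\noindent{\bf Step 4: the bottleneck.}
Consider the events
\[
D_-=\{|M_0|^2<d/4\},\qquad D_+=\{|M_0|^2>3d/4\},\qquad D_0=(D_-\cup D_+)^c .
\]
The matrix $J$ annihilates $U$ and $Z_0E$. Blockwise neighborhoods of these two points, of small constant radius, lie in $D_-$ and $D_+$ respectively. They have uniform measure at least $e^{-Ck}$, and $|JS_0|^2\leq\delta_0k/4$ on them. By~\eqref{eq:barrier} and~\eqref{eq:final},
\[
\frac{\mu(D_0)}{\mu(D_\pm)}\leq\exp\Big(-\frac{\eps\delta_0}4\beta k+Ck\Big).
\]
Let $\varphi$ be a fixed smooth function of $|M_0|^2$ that equals $0$ on $D_-$ and $1$ on $D_+$. It is rotation invariant, and
\[
\En(\varphi)\leq C\mu(D_0),\qquad\Var_\mu\varphi\geq\tfrac12\min\{\mu(D_-),\mu(D_+)\}.
\]
For $\beta\geq C$ we conclude that $\gap_0\leq\exp(-\eps\delta_0\beta k/8)\leq\exp(-cn/\beta)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:kappa}]
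We use a twisted state as in~\cite{EW24,L26}, with enough directions to make it nondegenerate. Let the rows of $U$ be the vectors $\pm e_a$ and $(\pm e_a\pm e_b)/\sqrt2$ for $a<b$. Then $Z^\top U=0$ and $U^\top U=(n/p)I$. Let $P_U$ be the projection onto the column space of $U$, and put
\[
L=\kappa\Pp-(\kappa-1)P_U .
\]
Since $LU=U$, the point $U$ is critical, with $\Lambda(U)=I$ and $f(U)>0$.

Split a tangent vector as $V=V_++V_-$, where $V_+$ is even and $V_-$ is odd under the exchange of antipodal sites. Both parts are tangent. We have $P_UV_+=0$, $Z^\top V_-=0$ and $|Z^\top V_+|^2\leq n(1-1/p)|V_+|^2$. Hence
\[
\nabla^2f(U)[V]\geq\Big(\frac\kappa p-1\Big)|V_+|^2+(\kappa-1)|V_--P_UV_-|^2 .
\]
The right side vanishes only if $V=U\Omega$ for some matrix $\Omega$, and tangency then forces $\Omega$ to be skew-symmetric.

So the orbit $U\Od(p)$ is a nondegenerate manifold of spurious local minimizers. Take an invariant smooth $\varphi$ that equals $1$ near this orbit and $0$ near the global minimizers, with gradient supported in $\{f\geq f(U)+c\}$. Then $\En(\varphi)/\Var_\mu\varphi\leq Ce^{-c\beta/2}$.
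\end{proof}

\end{document}
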